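\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Catalyst acceleration of decentralized SGD with steady parameters stops at the exponent 2/3}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The exponent 2/3 for Catalyst-accelerated DSGD}
\institute{}
\maketitle

\begin{abstract}
Trimbach and Rogozin (2020) wrap decentralized SGD in a Catalyst shell and claim $\tilde O(\frac{\tau}{p}\sqrt Q\log\frac1\eps)$ iterations when the noise is low. Here $Q$ is the condition number and $\tau/p$ is the mixing time of a time-varying network. We determine the worst-case complexity of this method for exact gradients and a minimizer common to all nodes. We consider steady parameter schedules, which include the constant ones and those used in their proof, with inner runs of at least $\tau/p$ steps. For an even number of nodes, $p\le1/2$, $\tau/p\le Q$ and small $\eps$, the best such schedule needs $\min\{Q,\frac{\tau}{p}Q^{2/3}\}\log\frac1\eps$ iterations, up to a factor $\log Q$. With their proximal weight and warm start the exponent is $3/4$. With their step-size as well, the method diverges on two quadratics once $Q$ is large. The upper bound extends to noisy and heterogeneous problems with convex sample functions.
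\end{abstract}

\section{Introduction}\label{sec:intro}

Let $n$ nodes of a time-varying network solve
\begin{equation}\label{eq:problem}
f^\star=\min_{x\in\R^d}\Big[f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big],\qquad f_i(x)=\E_{\xi_i}F_i(x,\xi_i),
\end{equation}
where $f_i$ is $L$-smooth, $\mu$-strongly convex and accessible only at node $i$. Every $\tau$ communication steps reduce the expected squared disagreement by a factor $1-p$. The heterogeneity $\bar\zeta$ and the noise $\bar\sigma$ are measured at the solution. Put
$$
Q=\frac L\mu,\qquad D=\frac\tau p,\qquad M=Q+\frac{\sqrt L\,(\bar\zeta+\bar\sigma/\sqrt D)}{\mu\sqrt\eps}.
$$
Decentralized SGD (DSGD) reaches accuracy $\eps$ in $\tilde O(DM+\bar\sigma^2/(\mu n\eps))$ iterations \cite{koloskova}. Trimbach and Rogozin \cite{tr} use it as the inner solver of Catalyst, with proximal weight $\kappa=L-\mu$. For $\bar\zeta=\bar\sigma=0$ they state the complexity
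$$
\tilde O\Big(D\sqrt Q\log\frac1\eps\Big).
$$
Their proof applies the DSGD bound to each subproblem with the values $\bar\zeta,\bar\sigma$ of problem \eqref{eq:problem}. That bound, however, requires the values at the minimizer of the subproblem, and these need not vanish. It is therefore not clear how much acceleration the method gives.

We answer this question for exact gradients and $\bar\zeta=0$. We allow any \emph{steady} schedule of parameters (Definition \ref{def:steady}) whose inner runs last at least $D$ steps. For even $n$, $p\le1/2$, $D\le Q$ and small $\eps$, the best possible complexity is
$$
\min\big\{Q,\;DQ^{2/3}\big\}\log\frac1\eps
$$
up to a factor $\log Q$. The exponent $2/3$ is attained with $\kappa\approx LQ^{1/3}$, far above the usual choice. With $\kappa\le L$ and the warm start of \cite{tr}, the best exponent is $3/4$. With the parameters of \cite{tr}, the method can diverge when $Q$ is large.

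The hard instance needs only two nodes, two variables and two mixing matrices. On either matrix alone the method attains the exponent $1/2$. By switching between them, the network changes the curvature seen by the outer loop and drives its oscillation, as one pumps a swing.

For convex sample functions our upper bound also covers noise and heterogeneity. Up to logarithms it equals
$$
DM^{2/3}+\frac{L}{\mu n}+\frac{\bar\sigma^2}{\mu n\eps}.
$$
Compared with the claim of \cite{tr}, the term of order $\eps^{-1/2}$ becomes $\eps^{-1/3}$, and the term of order $\eps^{-1}$ loses its factor $\sqrt Q$.

Section \ref{sec:method} describes the method and the schedules. Section \ref{sec:results} states the theorems, and Section \ref{sec:proofs} proves them.

\subsection{Related work}

Catalyst comes from \cite{lin}, and its stochastic version from \cite{kulunchakov}. It accelerates decentralized methods that converge exactly with a constant step-size \cite{li,cao}. On time-varying networks the exponent $1/2$ is attained by methods with several consensus rounds per gradient \cite{rogozin} and by the optimal method of \cite{kovalev}. Our lower bound thus concerns DSGD with outer extrapolation, and not the problem class.

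Lower bounds for DSGD and Local SGD without momentum appear in \cite{koloskova,wps,patel}. The paper \cite{limits} shows that momentum does not remove the effect of heterogeneity. Limits on methods with inexact gradients are proved in \cite{devolder,paing} in oracle models, whereas our errors must be produced by actual DSGD iterations. Closest in spirit is \cite{goujaud}, where no constant tuning of the heavy-ball method is shown to accelerate on general smooth strongly convex functions. We know of no earlier lower bound with exponent above $1/2$ for the method of \cite{tr} with exact gradients.

Our proofs use several known ideas. Changing curvature is known to destabilize momentum methods \cite{attia}, and \cite{banman} explains this as parametric resonance. We determine how much resonance a network can produce in a given number of iterations. In the upper bound we treat disagreement as an inexact oracle, following \cite{devolder,jakovetic,rogozin}. We also use an inner guarantee that holds at every comparison point, as in \cite[Section 4.2]{kulunchakov} and \cite{lan}.

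\subsection{Notation and Assumptions}

Norms are Euclidean and $\log$ is the natural logarithm. A matrix $Z\in\R^{n\times d}$ has rows $z_i$ with mean $\bar z$, and $\tilde Z$ has rows $z_i-\bar z$. For random $Z$ we write $\rms Z^2=\frac1n\sum_i\E\norm{z_i}^2$. All nodes start from a point $x^0$ with $\norm{x^0-x^\star}\le R$, where $x^\star$ solves \eqref{eq:problem}.

\begin{assumption}\label{as:smooth}
Every $F_i(\cdot,\xi_i)$ is convex and $L$-smooth.
\end{assumption}
\begin{assumption}\label{as:convex}
Every $f_i$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}
\begin{assumption}\label{as:noise}
The following quantities are finite:
$$
\bar\zeta^2=\frac1n\sum_i\norm{\nabla f_i(x^\star)}^2,\qquad
\bar\sigma^2=\frac1n\sum_i\E\norm{\nabla F_i(x^\star,\xi_i)-\nabla f_i(x^\star)}^2 .
$$
\end{assumption}
\begin{assumption}\label{as:mixing}
The mixing matrices $W^0,W^1,\dots$ are symmetric and doubly stochastic. They and all samples are mutually independent. For every $\ell\ge0$ and every fixed $Z$,
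$$
\E\norm{W^{(\ell+1)\tau-1}\cdots W^{\ell\tau}\tilde Z}_F^2\le(1-p)\norm{\tilde Z}_F^2 .
$$
\end{assumption}

Compared with \cite{tr}, we add convexity of the samples and state the usual conditions on mixing matrices explicitly. These additions only strengthen the lower bounds. A problem consists of the functions, the network and $x^0$. We call it \emph{noiseless} if $F_i(\cdot,\xi_i)=f_i$ for all $i$ and $\bar\zeta=0$.

\section{Catalyst-accelerated DSGD}\label{sec:method}

A \emph{schedule} is a sequence of parameters
$$
\kappa_k\ge0,\quad 0<\eta_k\le\frac1{L+\kappa_k},\quad T_k\in\mathbb N,\quad\beta_k,\nu_k\in[0,1]\qquad(k\ge0).
$$
It may depend on $L,\mu,\tau,p,n,R,\bar\zeta,\bar\sigma,\eps$, but not otherwise on the problem. The parameter $\nu_k$ sets the warm start. Taking $\kappa_k=0$ and $\nu_k>0$ gives DSGD with plain outer momentum.

\begin{algorithm}[H]
\caption{Catalyst-accelerated DSGD with free parameters}\label{alg:main}
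\begin{algorithmic}[1]
\REQUIRE a schedule; $x_i^{-1}=x_i^0=x^0$ at every node $i$.
\FOR{$k=0,1,\dots$}
\STATE $y_i=x_i^k+\beta_k(x_i^k-x_i^{k-1})$, \quad $z_i^0=x_i^k+\nu_k(x_i^k-x_i^{k-1})$.
\FOR{$t=0,\dots,T_k-1$}
\STATE Take the next mixing matrix $W$ and fresh samples $\xi_j$.
\STATE $z_i^{t+1}=\sum_jW_{ij}\big(z_j^t-\eta_k[\nabla F_j(z_j^t,\xi_j)+\kappa_k(z_j^t-y_j)]\big)$.
\ENDFOR
\STATE $x_i^{k+1}=z_i^{T_k}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We call the inner loop \emph{run} $k$. The \emph{complexity} of a schedule on a class of problems is the least $N=T_0+\dots+T_{K-1}$ such that
\begin{equation}\label{eq:goal}
\mu\,\E\norm{\bar x^k-x^\star}^2\le\eps\quad\text{for all $k\ge K$ and all problems in the class}.
\end{equation}
If there is no such $K$, the complexity is infinite.

If all gradients were equal to a fixed vector $g$, run $k$ would give $\bar x^{k+1}-\bar x^k=b_k(\bar x^k-\bar x^{k-1})-s_kg$, where
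$$
s_k=\eta_k\sum_{t<T_k}(1-\eta_k\kappa_k)^t,\qquad b_k=\nu_k(1-\kappa_ks_k)+\beta_k\kappa_ks_k .
$$
These are the effective step and momentum of the outer loop. Both $\kappa_ks_k=1-(1-\eta_k\kappa_k)^{T_k}$ and $b_k$ lie in $[0,1]$.

\begin{definition}\label{def:steady}
A schedule is \emph{steady}, with step $s>0$ and friction $\gamma\in(0,1]$, if for all $k$
$$
\frac s{1+\gamma}\le s_k\le s,\qquad
\frac\gamma4\le\max\big\{1-b_k,\ \min\{1,\sqrt{\mu s}\}\big\}\le\gamma .
$$
\end{definition}

Every constant schedule is steady: take $s=s_0$ and let $\gamma$ be the maximum above. A second family consists of the \emph{Catalyst schedules}, defined by
$$
\kappa_k=\kappa,\quad q:=\frac\mu{\mu+\kappa}\le\frac19,\quad\beta_k=\frac{1-\sqrt q}{1+\sqrt q},\quad\nu_k=0,\quad(1-\eta_k\kappa)^{T_k}\le\sqrt q .
$$
Subject to the last condition, $\eta_k$ and $T_k$ may vary freely. These schedules are steady with $s=1/\kappa$ and $\gamma=3\sqrt q$. Indeed, $(1-\sqrt q)s\le s_k\le s$, $1-b_k\le3\sqrt q$ and $\sqrt q\le\sqrt{\mu s}\le3\sqrt q$.

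The proof in \cite{tr} uses Algorithm \ref{alg:main} with $\kappa=L-\mu$ and these $\beta_k,\nu_k$. Each of its runs has a constant step-size and is long enough to reduce the inner error by a factor of order $q^2$. For large $Q$ it therefore uses a Catalyst schedule.

\section{Complexity of accelerated DSGD}\label{sec:results}

\subsection{Lower bound}

\begin{theorem}\label{th:lower}
Let $n$ be even, $d\ge2$, $p\le1/2$, $Q\ge3$ and $\eps\le\mu R^2/16$. Take a steady schedule with friction $\gamma$ and all $T_k\ge2$, and put $D_0=\min\{D,\min_kT_k\}$. Its complexity on noiseless quadratic problems satisfying Assumptions \ref{as:smooth}--\ref{as:mixing} is at least
$$
c\min\Big\{Q,\;D_0\Big(\frac1\gamma+Q\sqrt\gamma\Big)\Big\}\log\frac{\mu R^2}\eps
\;\ge\;c\min\big\{Q,\;D_0Q^{2/3}\big\}\log\frac{\mu R^2}\eps,
$$
where $c>0$ is an absolute constant.
\end{theorem}

\begin{theorem}\label{th:diverge}
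There are absolute constants $C,Q_0$ with the following property. Let $n$ be even, $d\ge2$, $p\le1/2$ and $Q\ge Q_0$. Take a Catalyst schedule with $\kappa=L-\mu$, $T_k\ge D$ and $\eta_k\ge CQ^{-1/4}/(LD)$ for all $k$. Then the sequence $\bar x^k$ is unbounded on some noiseless quadratic problem satisfying Assumptions \ref{as:smooth}--\ref{as:mixing}.
\end{theorem}

For $\bar\zeta=\bar\sigma=0$, Section 4.1 of \cite{tr} gives the step-size $1/(96\sqrt3\,D(L+\kappa))$. Theorem \ref{th:diverge} applies to it for all large $Q$.

\subsection{Upper bound}

Let $V=0$ if the gradients are exact, and $V=\frac L{\mu n}+\frac{\bar\sigma^2}{\mu n\eps}$ otherwise.

\begin{theorem}\label{th:upper}
Let Assumptions \ref{as:smooth}--\ref{as:mixing} hold, with $Q\ge9$ and $\eps\le LR^2$. Fix $\kappa\ge L-\mu$, and put $\lambda=\mu+\kappa$ and $\alpha=\sqrt{\mu/\lambda}$. Use the constant Catalyst schedule with
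\begin{equation}\label{eq:params}
\frac1\eta=1000\Big(\lambda D+\frac{\mu DM}{\sqrt\alpha}+\frac{\mu V}\alpha\Big),\qquad
T=\Big\lceil\frac{\log(1000/\alpha)}{\eta\kappa}\Big\rceil .
\end{equation}
Then $\E f(\bar x^k)-f^\star\le\eps/2$ for all $k\ge K=\lceil\frac2\alpha\log\frac{2LR^2}\eps\rceil$. Hence \eqref{eq:goal} holds with
$$
N=O\Big(\Big(\frac D\alpha+DM\sqrt\alpha+V\Big)\log\frac1\alpha\,\log\frac{2LR^2}\eps\Big).
$$
The choice $\lambda=\mu M^{4/3}$ gives $N=O\big((DM^{2/3}+V)\log M\log\frac{2LR^2}\eps\big)$.
\end{theorem}

The term $L/(\mu n)$ does not appear in \cite{tr}. It reflects the fact that any method may need order $L/\mu$ samples even when $\bar\sigma=0$ \cite[Theorem 4]{ws}.

\begin{corollary}\label{cor:tight}
Let $n$ be even, $d\ge2$, $p\le1/2$, $Q\ge\max\{9,D\}$ and $\eps\le\mu R^2/(2Q)$. Among steady schedules with all $T_k\ge D$, the least complexity on noiseless problems is, within a factor $O(\log Q)$,
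$$
\min\{Q,\;DQ^{2/3}\}\log\frac{\mu R^2}\eps .
$$
If we also require $\nu_k=0$ and $\kappa_k\le L$, the same holds with $Q^{3/4}$ in place of $Q^{2/3}$.
\end{corollary}

\subsection{Fixed networks}

The proof of Theorem \ref{th:lower} uses two positive semidefinite mixing matrices. The next result shows that the loss comes from switching between them.

\begin{theorem}\label{th:fixed}
Let $Q\ge9$ and $\eps\le LR^2$. Use the Catalyst schedule with $\kappa=L-\mu$, $\eta=1/(L+\kappa)$ and $T$ as in \eqref{eq:params}. On noiseless problems with one fixed positive semidefinite mixing matrix, its complexity is $O(\sqrt Q\log Q\log\frac{2LR^2}\eps)$.
\end{theorem}

\begin{remark}
The main theorem of \cite{tr} asserts only that suitable step-size sequences exist. Theorems \ref{th:lower} and \ref{th:diverge} rule out the schedules used in its proof. They do not cover unsteady schedules, or step-sizes that vary inside a run. Zero steps, for example, would allow repeated consensus as in \cite{rogozin}. We also do not claim that the dependence of $DM^{2/3}$ on $\bar\zeta$ and $\bar\sigma$ is optimal.
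\end{remark}

\section{Proofs of Theorems}\label{sec:proofs}

\subsection{Proof of Theorem \ref{th:lower}}

Let $K$ satisfy \eqref{eq:goal}. Put $N=\sum_{k<K}T_k$ and $\Lambda=\frac12\log\frac{\mu R^2}\eps\ge\log4$. All our instances are quadratic with $x^\star=0$, so we may rescale and start from the first unit vector.

The nodes will always agree on the first coordinate of their iterates and of their gradients. Write $x_k$ for the first coordinate of $x_i^k$, and $v_k=x_k-x_{k-1}$. Thus $x_0=1$, $v_0=0$, and $|x_k|\le e^{-\Lambda}$ for $k\ge K$.

Inside run $k$ we drop the index of $\kappa_k,\eta_k,T_k$. Let $u_t$ and $g_t$ be the first coordinates of $z_i^t$ and $\nabla f_i(z_i^t)$. Then $u_0=x_k+\nu_kv_k$ and
\begin{equation}\label{eq:step}
u_{t+1}=(1-\eta\kappa)u_t+\eta\kappa(x_k+\beta_kv_k)-\eta g_t .
\end{equation}
Unrolling gives
\begin{equation}\label{eq:unroll}
u_t=x_k+b^{(t)}v_k-\eta\sum_{j<t}(1-\eta\kappa)^{t-1-j}g_j,\qquad b^{(t)}\in[0,1],\quad b^{(T)}=b_k .
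\end{equation}
The weights of the $g_j$ sum to at most $s_k\le s$. Steadiness also gives
\begin{equation}\label{eq:length}
T_k\ge s_k/\eta_k\ge Ls/2 .
\end{equation}

\subsubsection{Number of outer iterations.}

\begin{lemma}\label{lem:outer}
Either $N\ge Q\Lambda/49$, or $\mu s\le1/18$ and $K\ge\gamma\Lambda/(94\mu s)$.
\end{lemma}

\begin{proof}
Let all $f_i$ equal $\frac a2\norm x^2$, so that $g_t=au_t$. Then $x_K=P(a)$ for a polynomial $P$ with $P(0)=1$ and $|P|\le e^{-\Lambda}$ on $[\mu,3\mu]$.

Consider the holomorphic function $\omega\mapsto P(2\mu+\mu(\omega+\omega^{-1})/2)$ for $\omega\ne0$. Its modulus is at most $e^{-\Lambda}$ on the unit circle, and its value at $\omega_0=-2-\sqrt3$ is $1$. By Hadamard's three-circle theorem, its modulus is at least $e^\Lambda$ somewhere on $|\omega|=\omega_0^2$. Since $\omega_0^2+\omega_0^{-2}=14$, there is a complex $a$ with $|a|\le9\mu$ and $|P(a)|\ge e^\Lambda$. We now bound the growth of the recursion for this $a$.

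Suppose that $\mu s>1/18$. Then $T_k\ge Q/36$ by \eqref{eq:length}. From \eqref{eq:step} we get $|u_t|\le(1+9/Q)^t(|x_k|+|v_k|)$. Hence
$$
|x_{k+1}|+|v_{k+1}|\le3e^{9T_k/Q}(|x_k|+|v_k|)\le e^{49T_k/Q}(|x_k|+|v_k|),
$$
and so $\Lambda\le49N/Q$.

Suppose now that $\mu s\le1/18$, and put $S_k=|x_k|+\frac4\gamma|v_k|$. Since $|a|s\le1/2$, formula \eqref{eq:unroll} gives $\max_t|u_t|\le2(|x_k|+|v_k|)$. Using it again, we get $|v_{k+1}|\le b_k|v_k|+18\mu sS_k$. Therefore
$$
S_{k+1}\le|x_k|+\Big(1+\frac4\gamma\Big)|v_{k+1}|\le|x_k|+\frac4\gamma\Big(b_k+\frac\gamma4\Big)|v_k|+\frac{90\mu s}\gamma S_k .
$$
By steadiness, either $\gamma/4\le1-b_k$ or $\gamma^2\le16\mu s$. In both cases $b_k+\gamma/4\le1+4\mu s/\gamma$. So $S_{k+1}\le(1+94\mu s/\gamma)S_k$, and $\Lambda\le94K\mu s/\gamma$. \qed
\end{proof}

\subsubsection{The hard instance.}
Let $\gamma_0\le1/4$ be a sufficiently small absolute constant. In Lemmas \ref{lem:run} and \ref{lem:pump} we assume
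\begin{equation}\label{eq:regime}
\gamma\le\gamma_0,\qquad a:=\gamma/s\le L/4 .
\end{equation}
The constants in $O(\cdot)$ are absolute and do not grow when $\gamma_0$ decreases. Steadiness gives $\mu s\le\gamma^2$, so $a\ge\mu/\gamma\ge2\mu$.

Put $m=\sqrt{aL}/4$. Give half of the nodes $f_+$ and the other half $f_-$, where
$$
f_\pm(u,w)=\frac a2u^2\pm m\,uw+\frac L4w^2 .
$$
Since $|muw|\le\frac12(\frac a2u^2+\frac L4w^2)$, both Hessians have eigenvalues in $[a/2,3L/4]\subset[\mu,L]$. Both functions are minimized at $0$. If $d>2$, we give the other coordinates curvature $\mu$, and they stay at zero.

Let $W(r)=rI+(1-r)\one\one^\top/n$, and fix $r=1-1/D_0\ge1/2$. A \emph{tight} run uses $W(0)$ at every step. A \emph{loose} run uses $W(r)$ at every step except the last, where it uses $W(0)$. Any sequence of such runs satisfies Assumption \ref{as:mixing}, because $r^{2\tau}\le e^{-2p}\le1-p$ for $p\le1/2$.

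\begin{lemma}\label{lem:run}
On this instance,
\begin{equation}\label{eq:osc}
x_{k+1}=(2-\gamma)x_k-x_{k-1}+\gamma\theta_kx_k+O(\gamma|v_k|+\gamma^2|x_k|).
\end{equation}
For a tight run $\theta_k=0$. For a loose run, with $c_1=1/3072$,
\begin{equation}\label{eq:theta}
\frac18\ge\theta_k\ge\frac1{768}\min\Big\{\eta_kLD_0,\frac L{L+\kappa_k}\Big\}\ge c_1\min\Big\{1,\frac{LsD_0}{T_k}\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
At the point $(u,\mp w)$ we have $\nabla f_\pm=(au-mw,\ \pm(mu-Lw/2))$. By induction, the nodes with $f_\pm$ hold $(u_t,\mp w_t)$, and $g_t=au_t-mw_t$. Every run ends with exact averaging, so the anchors and the warm starts have second coordinate zero.

In a tight run $w_t=0$ throughout. In a loose run $w_0=0$ and, for $t\le T-2$,
$$
w_{t+1}=\rho w_t+r\eta mu_t,\qquad\rho=r\big(1-\eta(\kappa+L/2)\big)\in[0,1).
$$
Thus, for $t<T$, we have $g_t=a(u_t-\theta^{(t)}u_t')$. Here $u_t'$ is a convex combination of $u_0,\dots,u_t$, and
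$$
\theta^{(t)}=\frac{r\eta L}{16}\sum_{j<t}\rho^j\le\frac18 ,
$$
because $1-\rho\ge\eta L/2$. For a tight run set $\theta^{(t)}=0$.

Let $\Delta=\max_{t\le T}|u_t-x_k|$. By \eqref{eq:unroll}, $\Delta\le|v_k|+\frac98\gamma(|x_k|+\Delta)$, so $\Delta\le2|v_k|+3\gamma|x_k|$. Substitute $g_t=a(1-\theta^{(t)})x_k+O(a\Delta)$ into \eqref{eq:unroll} at $t=T$. This gives
$$
v_{k+1}=b_kv_k-as_kx_k+\gamma\theta_kx_k+O(\gamma\Delta),\qquad
\theta_k:=\frac\eta s\sum_{t<T}(1-\eta\kappa)^{T-1-t}\theta^{(t)}\le\frac18 .
$$
Since $|1-b_k|\le\gamma$ and $|as_k-\gamma|\le\gamma^2$, we obtain \eqref{eq:osc}.

Now let the run be loose, and put $t_0=\lfloor T/2\rfloor\ge D_0/3$. The weights in $\theta_k$ are nondecreasing in $t$ and sum to $s_k/s\ge1/2$. The numbers $\theta^{(t)}$ are nondecreasing too. Hence $\theta_k\ge\theta^{(t_0)}/4$. Using $1-\rho\le1/D_0+\eta(L+\kappa)$, we get
$$
\sum_{j<t_0}\rho^j\ge\frac12\min\Big\{t_0,\frac1{1-\rho}\Big\}\ge\frac16\min\Big\{D_0,\frac1{\eta(L+\kappa)}\Big\}.
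$$
With $r\ge1/2$ this proves the middle inequality in \eqref{eq:theta}. For the last one, note that $\eta\ge s/(2T)$. Also $\kappa\le1/s_k\le2/s$ and $D_0\le T$, so $L/(L+\kappa)\ge\frac14\min\{1,LsD_0/T\}$. \qed
\end{proof}

A loose run weakens the restoring force, and \eqref{eq:theta} shows that the effect can be small only if the run is long. We will make runs loose while the iterate moves away from the solution.

\subsubsection{Number of inner iterations.}
Define $\phi\in(0,\pi/2)$ by $2\cos\phi=2-\gamma$. Then $\phi=\sqrt\gamma\,(1+O(\gamma))$. Put $B=\lceil4\pi/\phi\rceil$.

\begin{lemma}\label{lem:pump}
There is an absolute constant $C_0>0$ and a choice of tight and loose runs with the following property. For every $J\ge B$, at least $J/50$ of the first $J$ runs are loose, and
\begin{equation}\label{eq:pump}
\max_{J\le k\le J+B}|x_k|\ge\frac14\exp\Big(\frac\phi4\sum_{k<J}\theta_k-C_0\phi^2J\Big).
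\end{equation}
\end{lemma}

\begin{proof}
Define the complex amplitude $A_k=(e^{\ii\phi}x_k-x_{k-1})/\sin\phi$. Then
$$
x_k=\operatorname{Im}A_k,\qquad v_k=\sin\phi\operatorname{Re}A_k+(1-\cos\phi)x_k=O(\phi|A_k|),
$$
and $|A_0|\ge1$. Direct substitution gives
$$
A_{k+1}=e^{\ii\phi}\Big(A_k+\frac{x_{k+1}-(2-\gamma)x_k+x_{k-1}}{\sin\phi}\Big).
$$
Write $A_k=|A_k|e^{\ii\psi_k}$. By \eqref{eq:osc},
$$
A_{k+1}=e^{\ii\phi}A_k\big(1+\phi\theta_ke^{-\ii\psi_k}\sin\psi_k+O(\phi^2)\big).
$$
In particular $A_k\ne0$ for all $k$. Taking logarithms, we can choose the phases so that, for small $\gamma_0$,
\begin{align}
\log|A_{k+1}|-\log|A_k|&\ge\phi\theta_k\sin\psi_k\cos\psi_k-C_0\phi^2,\label{eq:mod}\\
\psi_{k+1}-\psi_k&=\phi(1-\theta_k\sin^2\psi_k)+O(\phi^2)\in[\phi/2,2\phi].\label{eq:arg}
\end{align}

Make run $k$ loose exactly when $\psi_k\in[\pi/12,5\pi/12]$ modulo $\pi$. On these arcs $\sin\psi_k\cos\psi_k\ge1/4$. The trajectory is deterministic, so this rule defines a fixed sequence of mixing matrices.

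By \eqref{eq:arg}, the phase advances by at least $2\pi$ in any $B$ consecutive runs. It therefore crosses a whole arc, in steps of at most $2\phi$. So at least $\lfloor\pi/(6\phi)\rfloor\ge B/25$ of these runs are loose. Since $\lfloor J/B\rfloor\ge J/(2B)$, the first claim follows.

For the same reason, some $k\in[J,J+B]$ has $|\sin\psi_k|\ge1/2$. By \eqref{eq:mod}, $|A_k|\ge e^{-C_0\phi^2B}|A_J|\ge|A_J|/2$. Thus $|x_k|\ge|A_J|/4$. Summing \eqref{eq:mod} over the first $J$ runs gives \eqref{eq:pump}. \qed
\end{proof}

\subsubsection{Total complexity.}
By Lemma \ref{lem:outer} we may assume that $\mu s\le1/18$ and $K\ge\gamma\Lambda/(94\mu s)$. If $\gamma>\gamma_0$, then \eqref{eq:length} gives $N\ge\gamma_0Q\Lambda/188$. If $\gamma/s>L/4$, then $N\ge K\ge Q\Lambda/376$. In both cases the theorem holds, so we may assume \eqref{eq:regime}.

Since $\mu s\le\gamma^2$, we have $K\ge\Lambda/(94\gamma)$. Hence
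\begin{equation}\label{eq:first}
N\ge D_0K\ge\frac{D_0\Lambda}{94\gamma},
\end{equation}
and $K\ge B$ for small $\gamma_0$. Apply Lemma \ref{lem:pump} with $J=K$. The left side of \eqref{eq:pump} is at most $e^{-\Lambda}\le1/4$, so $\sum_{k<K}\theta_k\le4C_0\phi K$.

It follows that at most $K/100$ of the first $K$ runs have $\theta_k>400C_0\phi$. Thus at least $K/100$ loose runs have $\theta_k\le400C_0\phi$. For small $\gamma_0$ this number is less than $c_1$, and \eqref{eq:theta} forces $T_k\ge c_1LsD_0/(400C_0\phi)$ for each of them. Therefore
$$
N=\Omega\Big(\frac{\gamma\Lambda}{\mu s}\cdot\frac{LsD_0}{\sqrt\gamma}\Big)=\Omega\big(D_0Q\sqrt\gamma\,\Lambda\big).
$$
Together with \eqref{eq:first}, this proves the first bound of the theorem. The second follows from $\max\{1/\gamma,Q\sqrt\gamma\}\ge Q^{2/3}$. \qed

\subsection{Proof of Theorem \ref{th:diverge}}

Here $\gamma=3Q^{-1/2}$, $s=1/\kappa$ and $D_0=D$. For large $Q_0$, condition \eqref{eq:regime} holds and $\phi\le2Q^{-1/4}$. By \eqref{eq:theta}, every loose run has
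$$
\theta_k\ge\frac1{768}\min\Big\{CQ^{-1/4},\frac12\Big\}\ge400C_0\phi,
$$
provided that $C$ and $Q_0$ are large. Lemma \ref{lem:pump} then gives $\max_{J\le k\le J+B}|x_k|\ge\frac14e^{C_0\phi^2J}$ for every $J\ge B$. \qed

\subsection{Proof of Theorem \ref{th:upper}}

We have $\alpha\le1/3$, $L\le\lambda$ and $L+\kappa\le2\lambda\le1/\eta$. Moreover $(1-\eta\kappa)^T\le\alpha/1000$. So \eqref{eq:params} defines a Catalyst schedule, and $\chi:=(1-\eta\lambda)^T\le\alpha/1000$.

\subsubsection{Outer iterations.}
Define
$$
\hat x^k=\bar x^{k-1}+\frac{\bar x^k-\bar x^{k-1}}\alpha,\qquad
\Phi_k=f(\bar x^k)-f^\star+\frac\mu2\norm{\hat x^k-x^\star}^2 .
$$
Then $\Phi_0\le LR^2$. In run $k$, let $h(x)=f(x)+\frac\kappa2\norm{x-\bar y}^2$, with minimizer $x_h$ and minimum $h^\star$. Put $u=\alpha x^\star+(1-\alpha)\bar x^k$. The following standard estimates use only strong convexity of $f$.

\begin{lemma}\label{lem:potential}
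We have
\begin{gather*}
\Phi_{k+1}\le h(\bar x^{k+1})-f^\star+\frac\lambda2\norm{\bar x^{k+1}-u}^2,\qquad h(u)-f^\star\le(1-\alpha)\Phi_k,\\
\lambda\norm{\bar x^k-u}^2\le2\Phi_k,\qquad\lambda\norm{\bar x^k-x_h}^2\le8\Phi_k,\qquad f(x_h)-f^\star\le\Phi_k .
\end{gather*}
\end{lemma}

\begin{proof}
The first bound follows from $\bar x^{k+1}-u=\alpha(\hat x^{k+1}-x^\star)$ and $\lambda\alpha^2=\mu$. Next,
$$
\bar y-u=\alpha\Big(\frac{\hat x^k+\alpha\bar x^k}{1+\alpha}-x^\star\Big),\qquad\kappa\alpha^2=\mu(1-\alpha^2).
$$
Convexity of the squared norm and strong convexity of $f$ give
\begin{align*}
\frac\kappa2\norm{\bar y-u}^2&\le\frac{\mu(1-\alpha)}2\big(\norm{\hat x^k-x^\star}^2+\alpha\norm{\bar x^k-x^\star}^2\big),\\
f(u)-f^\star&\le(1-\alpha)(f(\bar x^k)-f^\star)-\frac{\mu\alpha(1-\alpha)}2\norm{\bar x^k-x^\star}^2 .
\end{align*}
Their sum is the second bound. The third holds because $\lambda\norm{\bar x^k-u}^2=\mu\norm{\bar x^k-x^\star}^2$. Finally, $f^\star\le f(x_h)\le h^\star\le h(u)\le f^\star+\Phi_k$. This gives the fifth bound and $\lambda\norm{u-x_h}^2\le2\Phi_k$. The fourth follows by the triangle inequality. \qed
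\end{proof}

\subsubsection{Inner iterations.}
Since $\nu_k=0$, each run starts where the previous one ended. We therefore index the inner iterates $Z^t$ by global time, so that $z_i^{kT}=x_i^k$. Write $\nabla f(Z)$ for the matrix with rows $\nabla f_i(z_i)$, and define $\nabla F(Z,\xi)$ in the same way. Put
$$
\sigma_t=\rms{\nabla F(Z^t,\xi^t)-\nabla f(Z^t)},\qquad\delta_t=L\rms{\tilde Z^t}^2+\eta\sigma_t^2/n .
$$

\begin{lemma}\label{lem:inner}
Let $kT\le t\le(k+1)T$ and $\delta\ge0$, and suppose that $\delta_j\le\delta$ for $kT\le j<t$. Then for $x\in\{u,x_h\}$,
\begin{equation}\label{eq:inner}
\lambda\E\norm{\bar z^t-x}^2\le(1-\eta\lambda)^{t-kT}\lambda\E\norm{\bar x^k-x}^2+2\E[h(x)-h^\star]+\delta .
\end{equation}
\end{lemma}

\begin{proof}
Consider step $j$ and write $z_i=z_i^j$. Define the affine function
$$
\ell(x)=\frac1n\sum_i\big[f_i(z_i)+\langle\nabla f_i(z_i),x-z_i\rangle\big]+\frac\kappa2\norm{\bar z-\bar y}^2+\kappa\langle\bar z-\bar y,x-\bar z\rangle .
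$$
Let $\Xi=\frac1n\sum_i\norm{z_i-\bar z}^2$. Since $\frac1n\sum_i\norm{x-z_i}^2=\norm{x-\bar z}^2+\Xi$, every $x$ satisfies
$$
\frac\lambda2\norm{x-\bar z}^2\le h(x)-\ell(x)\le\frac1{2\eta}\norm{x-\bar z}^2+\frac L2\Xi .
$$
The point $z'=\bar z-\eta\nabla\ell$ minimizes $\ell+\frac1{2\eta}\norm{\cdot-\bar z}^2$. Hence
$$
h^\star+\frac1{2\eta}\norm{z'-x}^2\le\ell(x)+\frac1{2\eta}\norm{\bar z-x}^2+\frac L2\Xi\le h(x)+\frac{1-\eta\lambda}{2\eta}\norm{\bar z-x}^2+\frac L2\Xi .
$$
Mixing preserves the mean. So $\bar z^{j+1}-z'$ has conditional mean zero and second moment $\eta^2\sigma_j^2/n$. The points $u,x_h$ are determined before the run, and therefore
$$
\E\norm{\bar z^{j+1}-x}^2\le(1-\eta\lambda)\E\norm{\bar z^j-x}^2+2\eta\E[h(x)-h^\star]+\eta\delta_j .
$$
Iterating this inequality gives \eqref{eq:inner}. \qed
\end{proof}

To control the disagreement, put $H=\tau(\lceil3/p\rceil+1)$. Then $H\le5D\le T$. Any $H$ consecutive steps contain $\lceil3/p\rceil$ complete windows of Assumption \ref{as:mixing}, and mixing matrices are nonexpansive. So their product reduces the expected squared disagreement by a factor $e^{-3}<1/16$.

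Let $U^j$ have rows $\nabla f_i(z_i^j)+\kappa(z_i^j-y_i)$, with the anchors $y_i$ in use at step $j$. Unrolling the iteration from $t_0=\max\{0,t-H\}$ gives
\begin{equation}\label{eq:consensus}
\rms{\tilde Z^t}\le\frac14\rms{\tilde Z^{t_0}}+\eta\sum_{j=t_0}^{t-1}\rms{\tilde U^j}+\eta\Big(\sum_{j=t_0}^{t-1}\sigma_j^2\Big)^{1/2}.
\end{equation}
For $t<H$ this uses $\tilde Z^0=0$. For the last term, condition on all mixing matrices. The noise terms are then martingale differences, so their cross terms vanish.

\subsubsection{Total complexity.}
Set
$$
E_k=\max\Big\{\frac\eps2,\Big(1-\frac\alpha2\Big)^kLR^2\Big\},\qquad G_k=\mu M\sqrt{E_k/L},\qquad\Gamma_k=200\,\eta DG_k .
$$
The definitions of $M$ and $\eta$ imply
\begin{equation}\label{eq:sizes}
\sqrt{LE_k}\le G_k,\qquad\bar\zeta+\bar\sigma/\sqrt D\le2G_k,\qquad L\Gamma_k^2\le\alpha E_k/25 .
\end{equation}
We prove the following statements by induction on $t$, with $k=\lfloor t/T\rfloor$:
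\begin{enumerate}
\item[(a)] $\E\Phi_k\le E_k$;
\item[(b)] $\rms{\tilde Z^t}\le\Gamma_k$;
\item[(c)] $\rms{\nabla f(Z^t)}\le8G_k$ and $\sigma_t\le\bar\sigma+6\sqrt{LE_k}\le8\sqrt D\,G_k$;
\item[(d)] $\delta_t\le\alpha E_k/6$.
\end{enumerate}
Assume that they hold at all earlier times.

\emph{Statement (a).} It holds at $t=0$, and it changes only when a run ends. Suppose that run $k$ has just ended. Since $h$ is $2\lambda$-smooth, Lemma \ref{lem:potential} gives
$$
\Phi_{k+1}\le h^\star-f^\star+\lambda\norm{\bar x^{k+1}-x_h}^2+\frac\lambda2\norm{\bar x^{k+1}-u}^2 .
$$
Apply \eqref{eq:inner} to both distances, with $\delta=\alpha E_k/6$. We obtain
$$
\E\Phi_{k+1}\le\E[h(u)-f^\star]+9\chi E_k+\frac\alpha4E_k\le\Big(1-\frac\alpha2\Big)E_k\le E_{k+1}.
$$

\emph{Statement (b).} The steps in \eqref{eq:consensus} belong to runs $k-1$ and $k$. Their anchors involve only earlier outer iterates with index at least $k-2$. Over two runs, $G_k$ and $\Gamma_k$ change by a factor of at most $6/5$. So the anchors have disagreement at most $\frac65\cdot3\Gamma_k$, and $\rms{\tilde U^j}\le\frac65(8G_k+4\kappa\Gamma_k)$. Using $\eta D\kappa\le1/1000$, we get
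$$
\rms{\tilde Z^t}\le\frac65\Big[\frac{\Gamma_k}4+5\eta D(8G_k+4\kappa\Gamma_k)+8\sqrt5\,\eta DG_k\Big]\le\Gamma_k .
$$

\emph{Statement (c).} Lemmas \ref{lem:potential} and \ref{lem:inner} give $\lambda\E\norm{\bar z^t-x_h}^2\le9E_k$. We identify a vector with the matrix that repeats it in every row. By (b) and \eqref{eq:sizes}, $L\rms{Z^t-x_h}\le4\sqrt{LE_k}$. Convexity and smoothness of the samples give
$$
\rms{\nabla F(x_h,\xi^t)-\nabla F(x^\star,\xi^t)}^2\le2L\,\E[f(x_h)-f^\star]\le2LE_k .
$$
Hence $\rms{\nabla F(Z^t,\xi^t)-\nabla F(x^\star,\xi^t)}\le6\sqrt{LE_k}$. The same bound holds for the conditional mean of this difference and for its centered part. Thus $\rms{\nabla f(Z^t)}\le\bar\zeta+6\sqrt{LE_k}$ and $\sigma_t\le\bar\sigma+6\sqrt{LE_k}$. Now \eqref{eq:sizes} gives (c).

\emph{Statement (d).} With exact gradients $\sigma_t=0$. Otherwise (c) and $E_k\ge\eps/2$ give $\eta\sigma_t^2/n\le72\eta\mu VE_k\le0.072\,\alpha E_k$. Adding $L\Gamma_k^2\le0.04\,\alpha E_k$ proves (d) and completes the induction.

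For $k\ge K$ we have $E_k=\eps/2$, which is the claimed accuracy. The bound on $N=KT$ follows from
$$
\frac1{\alpha\eta\lambda}=1000\Big(\frac D\alpha+DM\sqrt\alpha+V\Big)
$$
and $\kappa\ge8\lambda/9$. Finally, $\lambda=\mu M^{4/3}\ge L$ is admissible and gives $\alpha=M^{-2/3}$. \qed

\subsection{Proof of Corollary \ref{cor:tight}}

On noiseless problems $M=Q$ and $V=0$. The condition on $\eps$ gives $\log\frac{2LR^2}\eps\le2\log\frac{\mu R^2}\eps$. Theorem \ref{th:upper} yields the upper bound with $DQ^{2/3}$ for $\lambda=LQ^{1/3}$, and with $DQ^{3/4}$ for $\lambda=L$. In both cases $T\ge D$.

For the upper bound with $Q$, take $\kappa_k=\beta_k=\nu_k=0$, $\eta_k=1/L$ and $T_k=\lceil D\rceil$. Every local step contracts the distance to $x^\star$ by a factor $1-1/Q$, and mixing does not increase $\sum_i\norm{z_i-x^\star}^2$.

The first lower bound is Theorem \ref{th:lower}. Suppose that $\nu_k=0$ and $\kappa_k\le L$. Then $1-\gamma\le b_k\le\kappa_ks_k\le Ls$. So either $\gamma\ge1/2$ or $\mu s\ge1/(2Q)$, and in both cases $\gamma\ge(2Q)^{-1/2}$. The term $DQ\sqrt\gamma$ in Theorem \ref{th:lower} is then $\Omega(DQ^{3/4})$. \qed

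\subsection{Proof of Theorem \ref{th:fixed}}

Let $W^+$ be the pseudoinverse of the mixing matrix $W$. Define $\psi(Z)=\frac1{2\eta}\langle Z,(W^+-I)Z\rangle$ if the columns of $Z$ lie in the range of $W$, and $\psi(Z)=+\infty$ otherwise. This function is convex and nonnegative, and it vanishes at consensus. The proximal map of $\eta\psi$ is $Z\mapsto WZ$.

The function $\Psi(Z)=\sum_if_i(z_i)+\psi(Z)$ is $\mu$-strongly convex. Because $\bar\zeta=0$, its minimizer has all rows equal to $x^\star$. Each run is the proximal gradient method for $h=\Psi+\frac\kappa2\norm{\cdot-Y}_F^2$, where $Y$ has rows $y_i$. So for every $X$,
$$
h(Z^{t+1})+\frac1{2\eta}\norm{Z^{t+1}-X}_F^2\le h(X)+\frac{1-\eta\lambda}{2\eta}\norm{Z^t-X}_F^2 .
$$

Apply Lemma \ref{lem:potential} to $\Psi$, with matrices in place of averages. The last inequality gives \eqref{eq:inner} with $\delta=0$. Taking $X$ to be the minimizer of $h$ and using $1/(2\eta)\le\lambda$, it also gives $h(Z^{(k+1)T})-h^\star\le8\chi\Phi_k$. Hence
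$$
\Phi_{k+1}\le(1-\alpha+9\chi)\Phi_k\le(1-\alpha/2)\Phi_k .
$$
Here $\alpha=Q^{-1/2}$, $T=O(\log Q)$, $\Phi_0\le nLR^2$ and $\mu\norm{\bar x^k-x^\star}^2\le2\Phi_k/n$. The theorem follows. \qed

\begin{thebibliography}{99}

\bibitem{attia}
Attia, A., Koren, T.: Algorithmic instabilities of accelerated gradient descent. In: NeurIPS (2021)

\bibitem{banman}
Banman, K., Peet-Pare, L., Hegde, N., Fyshe, A., White, M.: Resonance in weight space: covariate shift can drive divergence of SGD with momentum. In: ICLR (2022)

\bibitem{cao}
Cao, T., Chen, X., Scutari, G.: DCatalyst: a unified accelerated framework for decentralized optimization. arXiv:2501.18114 (2025)

\bibitem{devolder}
Devolder, O., Glineur, F., Nesterov, Y.: First-order methods of smooth convex optimization with inexact oracle. Mathematical Programming 146 (2014)

\bibitem{goujaud}
Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023)

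\bibitem{jakovetic}
Jakoveti\'c, D., Xavier, J., Moura, J.M.F.: Fast distributed gradient methods. IEEE Transactions on Automatic Control 59(5) (2014)

\bibitem{koloskova}
Koloskova, A., Loizou, N., Boreiri, S., Jaggi, M., Stich, S.U.: A unified theory of decentralized SGD with changing topology and local updates. arXiv:2003.10422 (2020)

\bibitem{kovalev}
Kovalev, D., Gasanov, E., Richt\'arik, P., Gasnikov, A.: Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. arXiv:2106.04469 (2021)

\bibitem{kulunchakov}
Kulunchakov, A., Mairal, J.: A generic acceleration framework for stochastic composite optimization. arXiv:1906.01164 (2019)

\bibitem{lan}
Lan, G., Li, Y.: A novel catalyst scheme for stochastic minimax optimization. arXiv:2311.02814 (2023)

\bibitem{li}
Li, H., Lin, Z.: Revisiting EXTRA for smooth distributed optimization. SIAM Journal on Optimization 30(3) (2020)

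\bibitem{lin}
Lin, H., Mairal, J., Harchaoui, Z.: A universal catalyst for first-order optimization. In: NeurIPS (2015)

\bibitem{limits}
On the limits of momentum in decentralized and federated optimization. arXiv:2511.20168 (2025)

\bibitem{paing}
Paing, A., Jacot, A.: Convex optimization is free when accuracy is expensive. arXiv:2609.35418 (2026)

\bibitem{patel}
Patel, K.K., Glasgow, M., Zindari, A., Wang, L., Stich, S.U., Cheng, Z., Joshi, N., Srebro, N.: The limits and potentials of local SGD for distributed heterogeneous learning with intermittent communication. arXiv:2405.11667 (2024)

\bibitem{rogozin}
Rogozin, A., Lukoshkin, V., Gasnikov, A., Kovalev, D., Shulgin, E.: Towards accelerated rates for distributed optimization over time-varying networks. arXiv:2009.11069 (2020)

\bibitem{tr}
Trimbach, E., Rogozin, A.: An acceleration of decentralized SGD under general assumptions with low stochastic noise. arXiv:2011.07585 (2020)

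\bibitem{wps}
Woodworth, B., Patel, K.K., Srebro, N.: Minibatch vs local SGD for heterogeneous distributed learning. arXiv:2006.04735 (2020)

\bibitem{ws}
Woodworth, B., Srebro, N.: An even more optimal stochastic optimization algorithm: minibatching and interpolation learning. arXiv:2106.02720 (2021)

\end{thebibliography}

\end{document}
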